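# Robust Policy Search Needs Tower-Size State Abstractions in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

A state abstraction can represent an optimal policy and still mislead the algorithm that searches for it. We study how many abstract states are needed to prevent this in MDPs with a large finite horizon $H$, where an abstraction partitions the states of each time step. Call an abstraction *safe* if every abstract policy that is greedy up to error $\delta$ for its own action values, averaged within abstract states under any weighting, is $\varepsilon$-optimal from every state.

Let $\varepsilon\le1/4$ and $\delta\le\varepsilon/(6H)^2$. We prove that a tower of exponentials of height $O(1+H/\log(\varepsilon/\delta))$ in the problem parameters always suffices. With $2^{O(H^2)}$ actions, this height is necessary in the worst case. With two actions and inverse-polynomial $\delta$, height $H/\mathrm{polylog}(H)$ is still necessary, although polynomially many abstract states suffice for Q-iteration. In the many-action case, we also show that gradient domination fails by an exponential factor for every abstraction whose size is a tower of fixed height. The failure occurs under a restart distribution that depends on the abstraction and has polynomial distribution mismatch.

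## 1 Introduction

Agents in Reinforcement Learning (RL) compress their state spaces in order to learn faster. Abel et al. (2019) studied this compression as a trade-off between the number of abstract states and the value of the best policy they can represent. They also pointed out that representation is too weak a goal. One abstract state per action represents an optimal policy, yet may be a poor basis for learning one. They left open which compressed representations make learning easy when handed to an RL algorithm.

For methods built on the Bellman optimality equation, there is a satisfying answer. Rounding the optimal action values gives a small abstraction that tolerates estimation error, however the data are distributed within abstract states (Tsitsiklis and Van Roy 1996; Hutter 2014).

For *policy search*, which improves a policy using that policy's own returns, less is known. Existing guarantees place strong conditions on the abstraction, and existing counterexamples defeat particular policy classes. Neither says what the best abstraction of a given size can achieve.

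We answer that question for finite-horizon MDPs, allowing the designer of the abstraction full knowledge of the environment. The table shows how many abstract states are needed for two actions, value loss at most $1/4$, and arbitrary weightings. Its last row is new.

| Requirement | Worst-case number of abstract states |
|---|---|
| Represent an optimal policy | at most $2H$ |
| Policy search with exact evaluation | at most $3H$ |
| Q-iteration with error $H^{-3}$ | polynomial in $H$ |
| Policy search with error $H^{-3}$ | a tower of height between $H/\mathrm{polylog}(H)$ and $O(H/\log H)$ |

With exponentially many actions, our upper and lower bounds on the height match up to a constant factor and an additive iterated logarithm. A second theorem, also for many actions, shows that the obstruction persists when the restart distribution has good coverage and loss is measured by the very objective being optimized.

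## 2 Background

**Episodic MDPs** have a finite state space $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_H$, where *layer* $\mathcal S_t$ holds the states with $t$ steps remaining. There are $A$ actions, and rewards lie in $[0,1]$. Transitions from $\mathcal S_t$ lead into $\mathcal S_{t-1}$, and $\mathcal S_0$ is a terminal state of value zero.

We use the standard notation $V^\pi,Q^\pi,V^*,Q^*$, fix an optimal policy $\pi^*$, and write $\alpha^\pi=Q^\pi-V^\pi$ for the advantage. For a distribution $\nu$ on $\mathcal S$, we write $V^\pi(\nu)$ for the expected value and $\rho^\pi_\nu(s)$ for the probability of visiting $s$ from $\nu$.

**A state abstraction** $\phi$ partitions each layer into *cells*, or abstract states. The total number of cells is $|\mathcal S_\phi|$. The class $\Pi_\phi$ consists of the possibly stochastic policies that are constant on cells.

For comparison, suppose cells are formed by rounding $Q^*$ to precision $\delta$, which takes at most $H(1+H/\delta)^A$ cells. By induction, any table that solves the cell-averaged Bellman optimality equations up to $\delta$ is within $2t\delta$ of $Q^*$ on layer $t$. Its greedy policy loses at most $4H^2\delta$.

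**Policy gradient** methods maximize $V^\pi(\nu)$ for a restart distribution $\nu$. By the policy gradient theorem (Sutton et al. 2000), the largest first-order improvement available in $\Pi_\phi$ is

$$\mathrm{Gap}_\phi(\pi,\nu):=\max_{\pi'\in\Pi_\phi}\langle\nabla_\pi V^\pi(\nu),\pi'-\pi\rangle=\sum_{\text{cells }z}\max_a\sum_{s\in z}\rho^\pi_\nu(s)\alpha^\pi(s,a). \tag{1}$$

Without compression, the performance difference lemma and the inequality $\rho^\pi_\nu\ge\nu$ give *gradient domination* (Kakade and Langford 2002; Agarwal et al. 2021):

$$V^*(\nu)-V^\pi(\nu)\le\big\|\rho^{\pi^*}_\nu/\nu\big\|_\infty\,\mathrm{Gap}_{\mathrm{id}}(\pi,\nu). \tag{2}$$

The first factor on the right is the *distribution mismatch*, with $0/0=0$.

**Towers** are defined by $\mathrm{tow}(0,x)=x$ and $\mathrm{tow}(j+1,x)=2^{\mathrm{tow}(j,x)}$. We write $\log^*k$ for the least $j$ with $\mathrm{tow}(j,1)\ge k$. Logarithms have base two, and $[n]=\{1,\dots,n\}$.

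## 3 State Abstraction for Policy Search

We ask: *how many abstract states are needed so that a policy that appears unimprovable is in fact good?*

**Definition 1 (Stable policy).** *A policy $\pi\in\Pi_\phi$ is $\delta$-stable if each cell $z$ carries a distribution $w_z$ such that*

$$\mathbb E_{s\sim w_z}[\alpha^\pi(s,a)]\le\delta\quad\text{for every action }a.$$

Policy Search by Dynamic Programming (PSDP; Bagnell et al. 2003) returns such a policy when its cell averages are accurate to $\delta/2$. Fixed points of policy iteration with equally accurate Monte Carlo evaluation are also $\delta$-stable. By Equation 1, stationary points of policy gradient with full-support restarts are $0$-stable.

**Definition 2 (Safe abstraction).** *An abstraction is $(\varepsilon,\delta)$-safe if every $\delta$-stable policy satisfies $V^\pi\ge V^*-\varepsilon$ at every state. Let $K=K(H,A,\varepsilon,\delta)$ be the supremum, over MDPs with horizon $H$ and $A$ actions, of the smallest size of an $(\varepsilon,\delta)$-safe abstraction.*

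Quantifying over all weightings follows Li, Walsh, and Littman (2006) and Abel, Hershkowitz, and Littman (2016). The identity abstraction is $(H\delta,\delta)$-safe. Grouping states by their sets of optimal actions is $(0,0)$-safe, by induction over layers.

### 3.1 A Tower Is Sufficient and Necessary

Our main result describes the trade-off between compression and tolerance to error.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $H\ge C$, $A\ge2$, $0<\varepsilon\le1/4$, and $0<\delta\le\varepsilon/(6H)^2$. Put $R=\lceil\log(\varepsilon/\delta)\rceil$. Then:*

*(a) $\log^*K\le C\lceil H/R\rceil+\log^*(AH/\delta)$.*

*(b) If $A\ge2^{CH^2}$, then $\log^*K\ge\lfloor cH/R\rfloor$.*

*(c) For every $A\ge2$, $\log^*K\ge\lfloor H/R^C\rfloor$.*

Suppose, for example, that the abstraction's size is bounded by a tower of fixed height in $H$. Safety then requires $\delta\le2^{-\Omega(H/\log^*H)}$ in the worst case with many actions, and $\delta\le2^{-H^{\Omega(1)}}$ with two.

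Definition 2 permits unusual weightings and measures loss at the worst state. The next theorem uses on-policy weights, has good coverage, and measures loss under the restart distribution.

**Theorem 2.** *Let $H$ be sufficiently large, and let $j\ge1$ be an integer with $(j+4)\log H\le H$. There is an MDP with horizon $H$ and $A=2^{27H^2+1}$ actions with the following property. For every abstraction with $|\mathcal S_\phi|\le\mathrm{tow}(j,A)$, there are a distribution $\nu$ on $\mathcal S$ and a policy $\pi\in\Pi_\phi$ such that*

$$\big\|\rho^{\pi^*}_\nu/\nu\big\|_\infty\le H^{j+4},\qquad \mathrm{Gap}_\phi(\pi,\nu)\le H\,2^{-H/(9j+18)},\qquad V^*(\nu)-V^\pi(\nu)\ge H^{-j-3}.$$

For fixed $j$, every such abstraction therefore violates the analogue of Equation 2 by a factor $2^{\Omega(H)}$. The proofs follow the references.

### 3.2 Relating Error Growth and $|\mathcal S_\phi|$

The theorems rest on two lemmas. The first constructs safe abstractions.

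**Lemma 1.** *Let $b\ge1$ be an integer, $0<\delta\le1/4$, and $X=\lceil4AH^2/\delta\rceil$. Every MDP has a $(3H2^b\delta,\delta)$-safe abstraction with at most $\mathrm{tow}(3\lceil H/b\rceil,X)$ cells.*

Errors can double at each layer. The construction interrupts the doubling every $b$ layers by recording how values depend on all later decisions. Each interruption costs a constant number of exponentials.

The second lemma shows that every abstraction faces this dilemma. If it ignores later mistakes, they can be amplified. If it records them, it creates many cells, each of which can make a new mistake. Stating this requires a hard MDP and a way to track mistakes at many resolutions.

**Parameters.** Fix positive integers $R,J,T$ and *lifetimes* $p_1,\dots,p_J$. Let $d_1$ be a power of two, and put

$$d_{i+1}=2^{d_i},\qquad N_i=d_i^{9p_i},\qquad L=N_1^3,\qquad G=2^R.$$

We assume

$$d_1\ge\max\{16,R+1\},\qquad 27p_{i+1}\le d_i,\qquad N_1\cdots N_i\le d_{i+1}\qquad(i<J). \tag{3}$$

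In particular, $d_i\ge2^{i+3}$ for all $i$.

**The MDP $U$** has $T$ layers and actions $\{0,1\}$. We measure its rewards in units of $\delta$, so the tolerance is $1$. Layer $t$ contains one state for each choice of

- a *label* in $[L]$ and a *gap* $g\in[G]$;
- two distributions $P_0,P_1$ on layer $t-1$, with probabilities that are multiples of $1/(G!\prod_i d_i^3)$.

Action $a$ earns $ag$ and moves according to $P_a$. An abstraction *respects labels* if no cell contains two labels. Fix such an abstraction.

Consider a rooted tree with levels $1,\dots,J$ below the root, and a nonempty interval $I_i$ of nonnegative integers for each level. An *assignment* $x$ declares each non-root node *on* or *off*, with all descendants of an off node being off. It gives off nodes the value $0$ and on nodes at level $i$ a value in $I_i$. For a leaf $v$, let $v_i$ be its ancestor at level $i$.

**Definition 3 (Frame).** *A frame at layer $t$ consists of such a tree and intervals, a number $\theta$, and a distribution $y(v)$ on $\mathcal S_t$ for each leaf $v$, subject to three conditions.*

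1. *Each node at level $i-1$ has $n_i=d_i^{9k_i}$ children, where $k_i\in\{0,\dots,p_i\}$ is the* life *of level $i$.*
2. *The probabilities in each $y(v)$ are multiples of $1/G!$.*
3. *For every assignment $x$, some deterministic $1$-stable policy on layers $1,\dots,t$ satisfies*

$$V^\pi(y(v))=\theta-\sum_{i=1}^Jx(v_i)\quad\text{for every leaf }v. \tag{4}$$

*The* width *of level $i$ is $\sigma_i=|I_i|$.*

Layer $0$ has a trivial frame, with full lives and every $I_i=\{0\}$. In any frame, the all-off assignment shows that $V^*(y(v))\ge\theta$. The assignment with all values maximal thus gives a stable policy with loss at least $\max_i\sigma_i-1$. The next lemma makes the widths grow.

**Lemma 2.** *Let $\phi$ respect labels and have at most $d_J$ cells. Consider a frame at layer $t-1<T$ whose lives are positive and whose widths are at most $G+1$. Let $i^\star$ be a widest level. There is a* type *$\ell\in[J]$ with the following property. Put*

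$$g=\lceil\sigma_{i^\star}/8\rceil,\qquad \bar\sigma_\ell=\max_{i\ge\ell}\sigma_i,\qquad e=\min\{g,\lceil\bar\sigma_\ell/4\rceil\},\qquad\kappa=g-e.$$

*For each $r\in\{0,\dots,\ell\}$ with $r<J$ and $2^\ell\le d_{r+1}$, there is a frame at layer $t$ whose widths and lives result from these changes, in order:*

1. *Decrease $\sigma_{i^\star}$ by $\kappa$.*
2. *Reset each level $i\le r$ to width $1$ and life $p_i$. Decrease every other life by one.*
3. *Increase $\sigma_\ell$ by $e$.*

The abstraction determines $\ell$, and we choose $r$. Three consequences will be used.

- **(F1)** $e\ge\bar\sigma_\ell/8$.
- **(F2)** $\kappa>0$ only if $i^\star<\ell$. In particular, the widths at levels $i>\ell$ do not change.
- **(F3)** If $r<\ell$, then $\prod_{i>r}\sigma_i$ grows by a factor of at least $35/32>2^{1/8}$.

The first two follow from the definitions. For the third, if $\kappa=0$, then (F1) gives a factor $9/8$. Otherwise $e\ge\sigma_\ell/4$ and $\kappa\le\sigma_{i^\star}/8$, which gives $(5/4)(7/8)$.

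## 4 Related Work

Guarantees for aggregation by optimal values go back to Tsitsiklis and Van Roy (1996), and were developed by Li, Walsh, and Littman (2006) and Abel, Hershkowitz, and Littman (2016). Hutter (2014) used such guarantees to bound the number of abstract states uniformly over environments. Theorem 1 treats the corresponding question for policy search.

Russo (2020) bounds the loss of stationary points of policy gradient when the abstraction nearly preserves $Q^\pi$ for every abstract policy, and asks whether this condition can be relaxed. Bhandari and Russo (2024) give guarantees under closure of the policy class, and treat exact stationary points in finite-horizon problems whose class contains an optimal policy. Our lower bounds impose no such condition. They limit the compression available under any condition that guarantees safety.

The closest lower bound is that of Krishnamurthy, Li, and Sekhari (2025). They show that PSDP with worst-case oracle errors can compound those errors exponentially, even when its policy class contains an optimal policy. Their construction chooses the policy class. Here the MDP is fixed first, and the failure occurs for every abstraction below tower size.

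Frames are a multilevel relative of shattering with a margin (Kearns and Schapire 1994), and we use the codes of Reed and Solomon (1960) to build them. The theme that each refinement forces an exponentially finer one is familiar from Gowers's (1997) lower bound for the regularity lemma.

## 5 Conclusion

Making policy search robust to small errors can require vastly more abstract states than representing an optimal policy or supporting Q-iteration. We determined the order of the required tower height for many actions. At inverse-polynomial precision, we determined it up to polylogarithmic factors for two actions.

The results are worst-case and asymptotic, and the constants are large. They exhibit bad stable policies, but do not show that a run from a prescribed initialization reaches one. They are also not sample lower bounds for arbitrary algorithms. It remains open whether similar bounds hold for stochastic abstractions or for a restart distribution fixed in advance, and whether Theorem 2 holds with two actions.

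## Supplementary Material

### A. Proof of Lemma 1

Divide the layers into consecutive groups of at most $b$, starting from layer $1$ and using $\lceil H/b\rceil$ groups. Let $V_i^\pi,Q_i^\pi$ be the optimal values when the first $i$ groups are forced to follow $\pi$. Thus $V_0^\pi=V^*$, and the last of these value functions is $V^\pi$.

**Construction.** Suppose the first $i$ groups have been partitioned into $k$ cells. At most $(X+1)^{Ak}$ policies on these cells have all their probabilities in multiples of $1/X$. Partition each layer of group $i+1$ according to the integers $\lfloor2Q_i^\pi(s,a)/\delta\rfloor$, over all these policies and all actions.

Every abstract policy is within $\ell_1$ distance $A/X$, in each cell, of one of these policies. The corresponding values differ by at most $H^2A/X\le\delta/4$. Hence any two states $s,s'$ in a new cell satisfy

$$|Q_i^\pi(s,a)-Q_i^\pi(s',a)|\le\delta\quad\text{for all }a\text{ and }\pi\in\Pi_\phi. \tag{5}$$

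Since $X\ge16$, the number of cells is now at most

$$k+HX^{A(X+1)^{Ak}}\le\mathrm{tow}(3,\max\{k,X\}).$$

Induction gives the size bound.

**Safety.** Let $\pi$ be $\delta$-stable. Fix $i$, and let $\Delta_t$ be the maximum of $V_i^\pi-V^\pi$ on layer $t$. It vanishes on layer $0$ and on the first $i$ groups. On layer $t$ we have $0\le Q_i^\pi-Q^\pi\le\Delta_{t-1}$.

Take a state $s$ in a cell $z$ of layer $t$ in group $i+1$, and let $a$ maximize $Q_i^\pi(s,\cdot)$. Write $Q(s,\pi)$ for the average over $\pi(\cdot\mid s)$. Equation 5 and stability give

$$V_i^\pi(s)-Q_i^\pi(s,\pi)\le\mathbb E_{s'\sim w_z}\big[Q_i^\pi(s',a)-Q_i^\pi(s',\pi)\big]+2\delta\le\Delta_{t-1}+3\delta.$$

Therefore $\Delta_t\le2\Delta_{t-1}+3\delta$, and $\Delta_t\le3\delta2^b$ throughout the group.

On the first $i+1$ groups, $V_{i+1}^\pi=V^\pi$. On the remaining layers, $V_i^\pi$ and $V_{i+1}^\pi$ obey the same nonexpansive Bellman recursion. Thus $\|V_i^\pi-V_{i+1}^\pi\|_\infty\le3\delta2^b$. Summing over at most $H$ groups proves the lemma. ∎

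### B. Proof of Lemma 2

**Step 1: Probes.** For $i\in[J]$, let $F_i$ be the field with $d_i^3$ elements. Let $W_i$ be the set of polynomials over $F_i$ of degree below $d_i^2$. Distinct members of $W_i$ agree on less than a $1/d_i$ fraction of $F_i$. Put $W_0=[L]$. Since $|W_i|\ge2^{d_i^2}$ for $i\ge1$, Equation 3 gives

$$|W_{i-1}|\ge N_i^3\qquad(i\in[J]). \tag{6}$$

Let $M_i=n_i/(2d_i^6)$. Index the children at level $i$ of the given frame by

$$(m_i,\xi_i,\omega_i,a_i)\in[M_i]\times F_i\times F_i\times\{0,1\}.$$

The prefixes $m_{\le i}$ of the tuples $m=(m_1,\dots,m_J)$ form a second tree, the *block tree*.

For each $m$ and each $f=(f_0,\dots,f_J)\in\prod_iW_i$, define a *probe* in layer $t$ with label $f_0$ and gap $g$. Under action $a$, it draws independent uniform points $\xi_i\in F_i$ and forms the leaf

$$v=\big((m_i,\xi_i,f_i(\xi_i),a)\big)_{i\in[J]}.$$

It then draws the next state from $y(v)$. Every probe is a state of $U$. Different pairs $(m,f)$ may give the same state, and the counting below is over pairs.

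**Step 2: The type.** The type of $(m,f)$ is the least $\ell$ for which changing $f_\ell$ alone can give a probe in the same cell. Fix one such probe and call it the *twin*. Type $0$ is impossible because $\phi$ respects labels.

When only $f_J$ varies, pairs with no type lie in distinct cells. Their fraction is therefore at most $d_J/|W_J|\le2^{-J}$. It follows that some type $\ell\in[J]$ has fraction at least $2^{-\ell}$. This is the type in the lemma.

By averaging, fix all coordinates of $f$ except $f_{\ell-1}$ so that this fraction remains at least $2^{-\ell}$. For at least a $2^{-\ell-1}$ fraction of the tuples $m$, at least $2^{-\ell-1}|W_{\ell-1}|$ choices of $f_{\ell-1}$ then give type $\ell$. For each such $m$, these probes lie in distinct cells, by minimality of the type.

**Step 3: Owners.** Let $\mathcal O=[N_1\cdots N_\ell]\times[R+1]$. Equations 3 and 6 give

$$|\mathcal O|^2\le d_\ell^4N_\ell^2\le2^{-\ell-1}|W_{\ell-1}|.$$

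Give every cell an independent uniform *owner* in $\mathcal O$. Each tuple $m$ from Step 2 has at least $|\mathcal O|^2$ cells, so they miss some owner with probability at most $|\mathcal O|\exp(-|\mathcal O|)<1/2$.

We can thus fix the owners and a set $E$ of tuples, of density at least $2^{-\ell-2}$, with this property: for every $m\in E$ and $o\in\mathcal O$, some type-$\ell$ probe $u(m,o)$ lies in a cell owned by $o$. All these probes use the same polynomial $f_\ell$.

**Step 4: The new frame.** Start with the part of the block tree spanned by $E$. Repeatedly delete, with its descendants, any node at a level $i-1<J$ that has fewer than $2^{-i-\ell-2}M_i$ surviving children. Deletions at that level remove at most a $2^{-i-\ell-2}$ fraction of all tuples. These fractions sum to less than $2^{-\ell-2}$, so a nonempty tree $\mathcal T$ survives.

For $i>r$ we have $2^{i+3}\le d_i$ and $2^\ell\le d_i$. The branching of $\mathcal T$ at level $i$ is therefore at least $n_i/d_i^8$.

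The new tree has branching $N_i$ for $i\le r$ and $n_i/d_i^9$ for $i>r$. Choose a map $\psi$ from it into $\mathcal T$ that preserves levels and parents, is injective on levels greater than $r$, and sends levels $1,\dots,r$ to a single path. This is possible because, when $r\ge1$, the children of one level-$r$ node can be divided among the $N_1\cdots N_r\le d_{r+1}$ new nodes at that level.

Identify the new level-$\ell$ nodes with distinct members of $[N_1\cdots N_\ell]$. Write $e$ as a sum of at most $R+1$ positive integers $e_h$ whose subset sums cover $0,\dots,e$. Successive powers of two and one remainder suffice, since $e\le2^R$. For each new leaf $v$, let

$$y'(v)\text{ put mass }e_h/e\text{ on }u\big(\psi(v),(v_\ell,h)\big).$$

Call these probes *used*.

Obtain the new intervals in three operations. First raise the lower endpoint of $I_{i^\star}$ by $\kappa$, which is at most $\sigma_{i^\star}-1$. Next replace the intervals at levels $i\le r$ by $\{0\}$. Finally raise the upper endpoint at level $\ell$ by $e$. The widths and lives are now as claimed. It remains to verify Equation 4. Below, $I_i$ denotes the old interval.

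**Step 5: Translating assignments.** Let $x'$ be an assignment on the new tree. At each on node of level $\ell$, subtract an amount $\zeta\in\{0,\dots,e\}$ so that the remainder lies in the interval as it was before the third operation. Put $\zeta=0$ at off nodes.

Define $\hat x$ on the block tree as follows. At levels greater than $r$, transfer the statuses and remaining values through $\psi$. On the single path at levels $i\le r$, turn the nodes on with value $\max I_i$. Turn off all nodes outside the image of $\psi$.

Now define $x$ on the old tree. A node $((m_i,\xi_i,\omega_i,a_i))_{i\le k}$ is *stray* if $k\ge\ell$ and $\omega_\ell\ne f_\ell(\xi_\ell)$.

- A non-stray node copies the status and value of $\hat x(m_{\le k})$. If it is on, $k=i^\star$, and $a_1=0$, subtract $\kappa$ from its value.
- A stray node is on, with value $\max I_k$, if $a_1=1$ and $m_{\le\ell}$ is on. Otherwise it is off.

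All on values lie in the old intervals, and all ancestors of on nodes are on. So $x$ is an assignment. Let $\pi$ be the policy that the old frame provides for it.

**Step 6: Extending the policy.** A used probe $u=u(m,o)$ never draws a stray leaf. With $D=\sum_i\hat x(m_{\le i})$, Equation 4 gives

$$Q^\pi(u,1)=\theta+g-D,\qquad Q^\pi(u,0)=\theta-D+\kappa\,\mathbf 1[m_{\le i^\star}\text{ is on}].$$

Action $1$ is therefore greedy at $u$. If $m_{\le\ell}$ is on, then (F2) gives

$$Q^\pi(u,1)-Q^\pi(u,0)=e. \tag{7}$$

Still assuming that $m_{\le\ell}$ is on, consider the twin $u'$. Levels $i<\ell$ contribute to its values exactly as they do for $u$. On non-stray leaves, levels $i\ge\ell$ contribute equally to the two actions.

With probability at least $1-1/d_\ell\ge1/2$, the twin draws a stray leaf. Levels $i\ge\ell$ then subtract nothing under action $0$, and subtract at least $\bar\sigma_\ell-1\ge4(e-1)$ under action $1$. Hence

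$$Q^\pi(u',1)-Q^\pi(u',0)\le e-2(e-1)=2-e\le1. \tag{8}$$

For each new level-$\ell$ node $v_\ell$, *mark* a set of owners $(v_\ell,h)$ whose weights $e_h$ sum to $\zeta(v_\ell)$. Marks occur only at on nodes, and the images of these nodes under $\psi$ are on. Extend $\pi$ to layer $t$ as follows.

- A cell containing a used probe plays $0$ if its owner is marked. Put its weighting on that probe's twin.
- A cell containing a used probe plays $1$ if its owner is unmarked. Put its weighting on that probe.
- Every other cell puts its weighting on an arbitrary member and plays that member's greedy action.

By Equation 8, the extended policy is $1$-stable. By Equation 7, the marked owners reduce the value of $y'(v)$ by exactly $\zeta(v_\ell)$. Consequently

$$V^\pi(y'(v))=\Big(\theta+g-\sum_{i\le r}\max I_i\Big)-\sum_{i=1}^Jx'(v_i).$$

The term in parentheses depends on neither $v$ nor $x'$. This proves Equation 4 for the new frame. ∎

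### C. Proof of Theorem 1

**Part (a).** Apply Lemma 1 with $b=\lfloor\log(\varepsilon/(3H\delta))\rfloor$. The assumption on $\delta$ gives $b\ge\frac12\log(\varepsilon/\delta)\ge R/3$. Also $X\le2^{AH/\delta}$, and the bound follows.

For the lower bounds, start from the trivial frame and apply Lemma 2 until some width exceeds $G+1$. This gives a stable policy with loss greater than $G\delta\ge\varepsilon$ in the original units. Extend it to any remaining layers, one layer at a time, by acting greedily for an arbitrary member of each cell. Before the process stops, all widths are at most $2^{R+1}$. Extra actions can always be added as duplicates.

**Part (b).** Put $J=\lfloor H/(17R)\rfloor$. If $J=0$ there is nothing to prove. Take $T=H$, $d_1=2^H$, and $p_i=H$. Equation 3 holds for large $H$, and $L=2^{27H^2}$.

Always choose $r=0$. This is allowed because $2^J\le d_1$, and the lives suffice for $H$ steps. By (F3), the process stops within $8J(R+1)+1\le H$ steps. Thus every label-respecting abstraction of $U$ with at most $d_J$ cells is unsafe.

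To enforce the labels, use the action set $[L]\times\{0,1\}$. Action $(\lambda,a)$ moves as action $a$ does. It earns $1/2+ag\delta$ if $\lambda$ is the state's label, and zero otherwise. Rewards lie in $[0,1]$ because $G\delta\le2\varepsilon\le1/2$.

If a cell contains two labels, every deterministic abstract policy loses at least $1/2$ somewhere. A deterministic stable policy exists by the greedy extension above, so the abstraction is unsafe. If the abstraction respects labels, the policy constructed for $U$ remains stable and has the same loss, since wrong-label actions are dominated. Hence $K>d_J\ge\mathrm{tow}(J,1)$.

**Part (c).** We first use resets to reduce the number of labels. Let $3\le J\le H$, and put

$$n=25(R+2),\qquad p_1=25,\qquad p_2=(n+1)^2,\qquad p_i=H\quad(i\ge3).$$

Let $d_1$ be a power of two in $[R^3,2R^3)$. Since $R\ge\log H$, Equation 3 holds for large $H$, and $d_3\ge2^H$. Moreover $L=d_1^{675}=R^{O(1)}$.

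At a step of type $\ell\ge3$, choose $r=2$. For $\ell\in\{1,2\}$, define an *$\ell$-stretch* to be a maximal run of steps with types at most $\ell$. Within each stretch, number its type-$\ell$ steps $0,1,2,\dots$. Choose $r=\ell$ when this number is divisible by $25$, and call that step a *renewal*. Choose $r=\ell-1$ otherwise. All these choices satisfy the conditions on $r$ in Lemma 2.

Consider an $\ell$-stretch. By (F2), its steps of smaller type do not change the widths at levels $i\ge\ell$. Suppose $\bar\sigma_\ell=B$ just before a renewal. By (F1), the renewal leaves $\sigma_\ell\ge B/8$, and each of the next $24$ type-$\ell$ steps multiplies $\sigma_\ell$ by at least $9/8$. Since $(9/8)^{24}>16$, we have $\bar\sigma_\ell\ge2B$ just before the next renewal.

There are therefore at most $R+2$ renewals, and at most $n$ type-$\ell$ steps, in the stretch. So a $1$-stretch has at most $n$ steps, and a $2$-stretch has fewer than $(n+1)^2$.

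Steps of type at most $2$ leave $\prod_{i\ge3}\sigma_i$ unchanged. By (F3), there are at most $8J(R+1)+1$ other steps. The process thus stops within $T=O(JR^3)$ steps.

The lives suffice as well. Level $1$ is reset at least once every $25$ steps, and level $2$ at least once every $(n+1)^2$ steps. The other levels last provided $T\le H$.

We now enforce the labels with time steps instead of actions. Expand each layer of $U$ into $L$ time steps. A state with label $\lambda$ makes its decision at the $\lambda$th of these, earning $ag\delta$. At the other times it waits, with zero reward and two identical actions. The waiting states after the decision remember $a$, and the transition $P_a$ occurs at the end.

Any abstraction of this two-action MDP induces, through the decision states, a label-respecting abstraction of $U$ with no more cells. A stable policy for $U$ transfers with the same weightings and values. Cells containing only waiting states may act arbitrarily.

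The horizon is $TL\le JR^{O(1)}$. Choose $C$ large enough. If $H<R^C$, the claim is trivial. Otherwise take $J=\max\{3,\lfloor H/R^C\rfloor\}$, so that $TL\le H$, and pad the horizon with dummy layers. Again $K>d_J\ge\mathrm{tow}(J,1)$. ∎

### D. Proof of Theorem 2

Use the construction of part (b) with

$$J=j+2,\qquad R=\lfloor H/(9J)\rfloor,\qquad\delta=2^{-R-2}.$$

For large $H$, we have $8J(R+1)<H$ and $d_J\ge\mathrm{tow}(j,A)$. Also $G\delta=1/4$.

Suppose first that a cell in layer $t$ contains two states with different labels. Let $\mu$ be uniform on them, and put $\nu=\rho^{\pi^*}_\mu/t$. Then $\rho^{\pi^*}_\nu\le H\nu$. Every abstract policy loses at least $1/4$ under $\mu$, and hence at least $1/(4H)$ under $\nu$. A maximizer of $V^\pi(\nu)$ over $\Pi_\phi$ has zero gap, which proves this case.

Now suppose that $\phi$ respects labels. Apply Lemma 2 with $r=0$ until a width exceeds $G+1$. On the last frame, turn every node on with its maximal value. Repeating Step 5 of Appendix B gives assignments on all earlier frames, and Step 6 gives a policy $\pi$, which we extend to any remaining layers. It loses at least $1/4$ from each distribution $y(v)$ of the last frame.

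Define the *rank* of a leaf to be the number of on nodes on its path. Steps 5 and 6 give two facts.

- From a used probe drawn from $y(v)$, either action leads to a leaf with the same rank as $v$.
- If $\pi$ plays $0$ at that probe and the step has type $\ell$, then $v$ has rank at least $\ell$. From the twin, action $0$ leads to rank $\ell-1$ except with probability at most $2^{-H}$.

**The restart distribution.** Put $B=2H^J$ and $\eta=1/(4HB)$. The assumption on $j$ gives $2^{-H}\le\eta$ for large $H$.

Consider a population of particles. Each follows $\pi$ from its birth state, drawing leaves and states as in Step 1. The first is born at a state drawn from some $y(v)$ of the last frame. Further births follow two rules.

1. Whenever a particle's state is drawn from a frame distribution and $\pi$ plays $0$ there, a child is born at the twin. The child's initial visit does not trigger this rule.
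2. For each particle, with probability $\eta$, run $\pi^*$ from its birth state. A child is born at every subsequent nonterminal state of that run, carrying the leaf from which that state was drawn.

The population is bounded, since each generation can give birth only in layers lower than the highest available to its parents. Let $\bar N$ be its expected size. Define $\nu(s)$ as the expected number of births at $s$, divided by $\bar N$.

A particle's rank is that of its first leaf, and it never changes. Call a particle a *founder* if it is the first particle, is born by Rule 2, or is born by Rule 1 without having smaller rank than its parent.

Each particle has at most $H$ children by Rule 1. Along a line of non-founders, rank strictly decreases. A founder and its descendants through non-founders therefore number at most $\sum_{i=0}^JH^i\le B$.

The expected number of founders is at most $1+(H\eta+2^{-H})\bar N\le1+2H\eta\bar N$. Hence $\bar N\le B+\bar N/2$, so $\bar N\le2B$.

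**Loss.** The first particle alone gives

$$V^*(\nu)-V^\pi(\nu)\ge\frac1{4\bar N}\ge\frac1{16H^J}\ge H^{-j-3}.$$

**Coverage.** The expected number of Rule 2 births at $s$ is $\eta\bar N(\rho^{\pi^*}_\nu(s)-\nu(s))$. This cannot exceed $\bar N\nu(s)$. Therefore

$$\rho^{\pi^*}_\nu\le(1+1/\eta)\nu\le H^{j+4}\nu.$$

**Stationarity.** The expected number of particle visits to $s$ is $\bar N\rho^\pi_\nu(s)$. Visits at which $\pi$ plays $1$ occur at used probes, where no action has positive advantage.

Rule 1 groups all the other visits into pairs, each consisting of a probe and its twin in the same cell. By Equations 7 and 8, the two advantages of action $1$ sum to at most $2\delta$. Action $0$ has zero advantage there, and wrong-label actions are dominated.

In every visited cell, each action thus has occupancy-weighted mean advantage at most $\delta$. Total occupancy is at most $H$, so Equation 1 gives

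$$\mathrm{Gap}_\phi(\pi,\nu)\le H\delta\le H\,2^{-H/(9j+18)}.\qquad∎$$
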